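# Short Proofs for the Faces of the Wagner-Whitin Lot-Sizing Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the Wagner-Whitin lot-sizing polyhedron with $n$ periods and positive demands, we give a short proof of the theorem of Pereira and Wolsey describing the bounded faces of maximal dimension. We then show that the dimension of any nonempty bounded face is the number of "free" periods of a point in its relative interior. Integrality of the set-up variables at the vertices and the $O(n)$ adjacency test follow from this count in a few lines, without induction on the horizon or auxiliary objective functions. We also recover the $O(n^2)$ bounds for decomposing a point into vertices and rays and, with nonnegative storage costs, for finding the optimal face.

**Keywords:** Lot-Sizing, Wagner-Whitin Costs, Bounded Faces, Integrality, Adjacency.

## 1 Introduction

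In uncapacitated lot-sizing, introduced by Wagner and Whitin [14], demands $d_1,\dots,d_n$ are met from production or from stock, and a fixed charge is paid in each period in which production takes place. Let $y_k\in\{0,1\}$ indicate a set-up in period $k$, and let $s_{k-1}$ be the stock with which that period begins. Once the production quantities are eliminated, the cost takes the form $hs+fy$ up to a constant. The costs are of *Wagner-Whitin* type if $h\ge0$.

Barany et al. [2] found the convex hull of the feasible plans. For Wagner-Whitin costs, Pochet and Wolsey [8] showed that it is enough to solve a linear program over

$$P_n=\{(s,y)\in R^n\times[0,1]^n:\ s_{k-1}\ge\sigma_{k-1,t}(y)\ \text{ for } 1\le k\le t\le n\},$$

where

$$\sigma_{k-1,t}(y)=\sum_{j=k}^t d_j\,(1-y[k,j]),\qquad y[k,j]=y_k+\dots+y_j .$$

The geometry of $P_n$ was worked out by Pereira and Wolsey [7], under the assumption that **all demands are positive**, which we keep. Their main theorem describes the bounded faces of maximal dimension. They show these faces to be integral by an induction that extends extreme points one period at a time. They also characterize adjacency, through a six-part recursion whose main step constructs objective functions singling out a given pair of vertices.

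Our purpose is to prove these results more simply. For the main theorem we look only at generic points, where the required monotonicity is automatic, and we obtain a point inside each face from one triangular system. For integrality and adjacency we use a formula for the dimension of an arbitrary bounded face, which replaces both the induction and the recursion. We have not found this formula in the lot-sizing literature.

Several ingredients are due to others.

- Proposition 2.1 condenses the five-part Proposition 2.1 of [7], and the triangular system makes explicit a backward construction indicated there.
- The regions into which the hyperplanes $y[k,t]=1$ cut the positive orthant are the dominant regions of the Catalan arrangement. They are known from the work of Shi [11] and, as semiorders, from that of Scott and Suppes [10]; see [9, Section 7]. Levear [5] reads the dimension of a face of that arrangement from the free nodes of a tree, which is analogous to our count.
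- The rounding in Theorem 2.4 is systematic sampling [6], and its simplices are those of Stanley's triangulation of the cube [12, 4]. Bertsimas et al. [3] used dependent rounding to prove integrality for lot-sizing.

None of these results is assumed below. Section 2 contains the main theorem, the dimension formula, integrality and the decomposition algorithm. Section 3 treats adjacency, and Section 4 the optimal face. Running times count elementary operations on real numbers.

## 2 Bounded Faces and Their Dimension

We refer to $s_{k-1}\ge\sigma_{k-1,t}(y)$ as *inequality $(k,t)$*. An empty sum is zero, and $y[k,n+1]=+\infty$ by convention. For $y\in[0,1]^n$ put

$$\sigma_{k-1}(y)=\max_{k\le t\le n}\sigma_{k-1,t}(y),\qquad \hat y=(\sigma(y),y),$$

and let $F_y$ be the smallest face of $P_n$ containing $\hat y$.

Recall that the smallest face containing a point is obtained by setting to equality the inequalities tight at that point. These equations define its affine hull. Every nonempty face arises in this way from each of its relative interior points.

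**Observation 1** *The nonempty bounded faces of $P_n$ are the faces $F_y$. Each consists of points $\hat u$, and on it $\sigma(u)$ is an affine function of $u$. So projection onto the set-up variables preserves its dimension, which is at most $n$.*

Indeed, if for some $k$ no inequality $(k,t)$ is tight at a point, then $s_{k-1}$ can grow without limit in its smallest face. Otherwise the point has the form $\hat y$, and the tight equations determine $s$ throughout the face.

**Proposition 2.1** *For $y\in[0,1]^n$, inequality $(k,t)$ is tight at $\hat y$ if and only if $y[k,t]\le1\le y[k,t+1]$.*

**Proof.** The numbers $\sigma_{k-1,t}(y)$ are the partial sums of the terms $d_j(1-y[k,j])$, $j=k,\dots,n$. The factor $1-y[k,j]$ starts out nonnegative and never increases. So a partial sum is largest exactly when it includes no negative term and omits no positive one. ∎

For $\tau\in Z^n$ with $k\le\tau(k)\le n$ for all $k$, let $F(\tau)$ be the face on which the $n$ inequalities $(k,\tau(k))$ are tight. The main theorem is Theorem 2.2 of [7], stated here together with its converse.

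**Theorem 2.2** *The bounded faces of $P_n$ of dimension $n$ are exactly the faces $F(\tau)$ with $\tau(1)\le\dots\le\tau(n)$. These faces are distinct, and $F(\tau)$ is given by*

$$s_{k-1}=\sigma_{k-1,\tau(k)}(y),\qquad y[k,\tau(k)]\le1\le y[k,\tau(k)+1],\qquad 0\le y_k\le1\qquad(k=1,\dots,n).$$

**Proof.** The description of $F(\tau)$ is Proposition 2.1.

Call $y\in(0,1)^n$ *generic* if no $y[k,t]$ equals 1, and let $\tau_y(k)$ then be the last $t$ with $y[k,t]<1$. The only inequalities tight at $\hat y$ are the $(k,\tau_y(k))$, one for each stock variable. Hence $F_y=F(\tau_y)$ has dimension $n$ and determines $\tau_y$. Every bounded face of dimension $n$ arises in this way, because finitely many hyperplanes cannot cover the projection of its relative interior.

Each $\tau_y$ is nondecreasing, since $y[k+1,t]\le y[k,t]$. Conversely, given a nondecreasing $\tau$, put $\varepsilon_k=2^{k-n-1}$ and solve the triangular system

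$$y[k,\tau(k)]=1-\varepsilon_k\qquad(k=1,\dots,n).$$

Then $y_n=\varepsilon_n$, and successively for $k=n-1,\dots,1$,

$$y_k=1-\varepsilon_k-y[k+1,\tau(k)]\ \ge\ 1-\varepsilon_k-y[k+1,\tau(k+1)]=\varepsilon_{k+1}-\varepsilon_k=\varepsilon_k .$$

Thus $y_k>0$ and $y_j>\varepsilon_k$ for $j>k$, which gives $y[k,\tau(k)]<1<y[k,\tau(k)+1]$. So $y$ is generic and $\tau_y=\tau$. ∎

**Corollary.** *$P_n$ has $\frac1{n+1}\binom{2n}{n}$ bounded faces of dimension $n$.*

To see this, read $\tau(k)$ as the height of the $k$th horizontal step of a lattice path from $(0,0)$ to $(n,n)$. The paths obtained are those that never go below the diagonal, and they are counted by the Catalan number.

We turn to bounded faces of any dimension. By Proposition 2.1, a vector $u\in[0,1]^n$ has $\hat u\in F_y$ if and only if

$$\begin{aligned}&u_k=y_k&&\text{whenever } y_k\in\{0,1\},\\ &u[k,t]\le1\le u[k,t+1]&&\text{whenever } y[k,t]\le1\le y[k,t+1].\end{aligned}\tag{1}$$

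Call period $k$ *free* for $y$ if $y_k>0$ and $y[k,t]\ne1$ for all $t\ge k$.

**Proposition 2.3** *For $y\in[0,1]^n$, the dimension of $F_y$ is the number of free periods. The affine hull of its projection is given by*

$$u_k=0\ \text{ whenever } y_k=0,\qquad u[k,t]=1\ \text{ whenever } y[k,t]=1.\tag{2}$$

**Proof.** Conditions (1) imply (2): when $y[k,t]=1$ with $t>k$, apply the second line of (1) to both $t-1$ and $t$. Conversely, each bound on $u$ and each condition in (1) either follows from (2) or is strict at $y$. So near $y$ the projection coincides with the solution set of (2).

For each non-free period $k$, keep one equation of (2) that begins with $u_k$, choosing $u_k=0$ if $y_k=0$. These equations are in echelon form. They imply the others, because two intervals with $y$-sum 1 and the same first positive entry differ only in periods where $y$ vanishes. So the rank of (2) is the number of non-free periods. ∎

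**Corollary (integrality).** *The vertices of $P_n$, and hence those of each of its faces, have 0-1 set-up variables. They are exactly the points $\hat y$ with $y\in\{0,1\}^n$.*

**Proof.** A 0-1 vector has no free period. In any other vector, the last fractional period is free. ∎

At a vertex $\hat u$, the stock $\sigma_{k-1}(u)$ is the demand from period $k$ up to, but excluding, the first set-up at or after $k$. All the stocks are therefore found in $O(n)$ time from $\sigma_{k-1}(u)=(1-u_k)(d_k+\sigma_k(u))$, with $\sigma_n=0$. The extreme rays of $P_n$ are the $n$ unit vectors of the stock variables.

**Theorem 2.4** *In $O(n^2)$ time, any $(s,y)\in P_n$ can be written as a convex combination of at most $n+1$ vertices plus a nonnegative combination of the $n$ extreme rays.*

**Proof.** The rays receive the coefficients $s-\sigma(y)\ge0$, so it remains to decompose $\hat y$. Let $Y_k=y[1,k]$, and for $0\le\theta<1$ put

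$$u^\theta_k=\lfloor Y_k+\theta\rfloor-\lfloor Y_{k-1}+\theta\rfloor .$$

By telescoping, $u^\theta[k,t]$ is $y[k,t]$ rounded up or down. So $u^\theta$ is a 0-1 vector satisfying (1), and gives a vertex of $F_y$.

As $\int_0^1\lfloor a+\theta\rfloor\,d\theta=a$, the average of $u^\theta$ over $\theta$ is $y$. By Observation 1, the average of the corresponding vertices is $\hat y$. The $n$ points $\lceil Y_k\rceil-Y_k$ cut $[0,1)$ into at most $n+1$ intervals on which $u^\theta$ is constant. The lengths of these intervals are the weights, and each vertex takes $O(n)$ time to compute. ∎

**Example.** Take $n=4$ and $y=(0.3,\,0.7,\,0.3,\,0.9)$. Since $y[1,2]=y[2,3]=1$, only periods 3 and 4 are free, and $F_y$ has dimension 2. The rounding changes at $\theta=0.7$ and $\theta=0.8$, and gives

$$y=0.7\,(0,1,0,1)+0.1\,(1,0,1,0)+0.2\,(1,0,1,1).$$

The same weights decompose $\hat y$, whatever the positive demands.

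## 3 Adjacent Vertices

To a pair $w,z\in\{0,1\}^n$ we attach a *word*. Going through the periods in order, write $+$ if only $w$ has a set-up, $-$ if only $z$ has one, $\bullet$ if both do, and nothing if neither does. The following is Theorem 3.2 of [7].

**Theorem 3.1** *Distinct vertices $\hat w$ and $\hat z$ are adjacent if and only if the signs in their word form one unbroken block and alternate. In particular, adjacency can be tested in $O(n)$ time.*

**Proof.** Let $y=(w+z)/2$. An edge joining $\hat w$ and $\hat z$ is a bounded face, so its midpoint is $\hat y$ and it equals $F_y$. We must therefore decide when $F_y$ is an edge with these two ends.

With its zeros deleted, $y$ has a $\frac12$ for each sign and a 1 for each $\bullet$. A period is free exactly when it holds the last $\frac12$ of a maximal block of halves. So $F_y$ is an edge if and only if there is a single block.

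In that case (2) says that $u=y$ outside the block and that successive entries within the block add up to 1. The only 0-1 solutions are the two alternating ways of filling the block, so by integrality these give the ends of $F_y$. They are $w$ and $z$ precisely when the signs alternate. ∎

The recursion of [7, Theorem 3.1] is now a consequence. Write $w\sim z$ when $\hat w$ and $\hat z$ are adjacent.

**Corollary.** *For 0-1 strings $w,z$ of equal length:*

*i) $0w\sim0z$ if and only if $w\sim z$;*

*ii) $1w\sim1z$ if and only if $w\sim z$;*

*iii) $00w\sim10z$ if and only if $0w\sim1z$;*

*iv) $10w\sim01z$ if and only if $0w\sim1z$;*

*v) $00w\not\sim11z$;*

*vi) $01w\sim11z$ if and only if $w=z$.*

**Proof.** Let $\omega$ be the word of $(w,z)$, so that $(0w,1z)$ has word ${-}\omega$. The six pairs on the left have words $\omega$, ${\bullet}\omega$, ${-}\omega$, ${+}{-}\omega$, ${-}{-}\omega$ and ${-}{\bullet}\omega$. Apply Theorem 3.1. ∎

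Alternation also gives the result of Aghezzaf and Wolsey [1] that the numbers of set-ups at adjacent vertices differ by at most one.

## 4 The Face of Optimal Solutions

In [7] the optimal face is found with the dual algorithm of van Hoesel et al. [13]. The same time bound follows from Proposition 2.1 and the shortest path form of the recursion of Wagner and Whitin [14]. If some $h_k$ is negative the linear program is unbounded, so we take $h\ge0$.

**Theorem 4.1** *For $h\ge0$ and arbitrary $f$, the inequalities of $P_n$ that are tight on the whole optimal face of $\min\{hs+fy:(s,y)\in P_n\}$ can be listed in $O(n^2)$ time.*

**Proof.** Take nodes $0,\dots,n+1$, put $f_0=0$, and give each arc $(a,b)$ with $a<b$ the length

$$f_a+\sum_{k=a+1}^{b-1}h_{k-1}(d_k+\dots+d_{b-1}).$$

A vertex of $P_n$ corresponds to the path from $0$ to $n+1$ through its set-up periods, and its cost is the length of that path. In $O(n^2)$ time we compute the arc lengths by running sums, the distances from $0$ and to $n+1$, and hence the set $A$ of arcs lying on a shortest path. Within the same time we compute, for $k=1,\dots,n$,

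$$\alpha_k=\max\{b:(a,b)\in A,\ a<k\},\qquad \beta_k=\min\{b:(a,b)\in A,\ a\ge k\},$$

where an empty minimum is $+\infty$.

The optimal face is generated by the optimal vertices and the extreme rays of zero cost. So $y_k=0$ on it if and only if no arc of $A$ ends at $k$, and $y_k=1$ on it if and only if $\alpha_k=k$.

By Proposition 2.1, inequality $(k,t)$ is tight on it if and only if $h_{k-1}>0$ and every optimal vertex has at most one set-up in $[k,t]$ and, when $t<n$, at least one in $[k,t+1]$. The two conditions on the vertices say that $\alpha_k\le t+1\le\beta_k$. ∎

## 5 Concluding Remarks

The demands enter Proposition 2.1 only through their signs, which explains why the arrangement of the bounded faces is the same for all positive demands. A bounded face has maximal dimension when all $n$ periods are free, is an edge when one is free, and is a vertex when none is. We have not considered the polyhedra with backlogging, start-up costs or capacities studied in [8]. It is natural to ask whether the dimensions of their faces can be counted in a similar way.
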